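\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\ol{\overline}

\begin{document}

\title{Extremal Extinction Times for Interacting Stochastic Chains with Missing Connections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brochini and Abadi introduced a fully connected system of $N$ spiking components and argued that its mean extinction time has order $N^m$, where the integer $m$ depends on the leakage $\mu$ and the gain $w$. We determine how much of this lifetime can be kept when a proportion $q$ of the connections is missing. Throughout, $(\mu,w)$ is fixed, supercritical and off the curves where $m$ changes, and all potentials start at one. If the remaining weights are unchanged, the possible orders of the mean extinction time are exactly those between $\min\{N,1/q\}^m$ and $\prod_{j=1}^m\min\{N,q^{-j}\}$, and deleting at random is optimal up to a constant. In particular, the scale $N^m$ survives only $O(N)$ deletions. If instead the original total weight may be redistributed among nonnegative weights, the largest mean extinction time has order
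\[
\min\Big\{N^m,\ \exp\Big((1+o(1))\frac{\log^3(1/q)}{27\log^2(1/\mu)}\Big)\Big\},\qquad q\to0 .
\]
Thus no redistribution improves on the scale $N^m$, but a suitable one preserves it after $N^{2-o(1)}$ deletions.
\end{abstract}

\section{Introduction}

A long extinction time is often a robust feature of a finite particle system. When its infection rate exceeds the critical value of the line, the contact process survives for an exponential time on every connected graph of bounded degree \cite{MMVY}, and for a nearly exponential time on every connected graph \cite{SV}. For the stochastic neuronal networks that descend from \cite{GL}, metastability has been established for particular geometries, such as the line and the complete graph \cite{Andre,AP,LM,Laxa}.

Here we study the role of the network in the system of Brochini and Abadi \cite{BA}. In that system one of $N$ components is selected at each step. It fires with probability equal to its potential, truncated at one. All potentials are multiplied by $\mu\in(0,1)$, and a firing component resets to zero and adds $w$ to each of the others. During sustained activity most potentials are close to $\gamma=w/(1-\mu)$. If $\gamma>1$, a failure to fire then has probability of order $1/N$, and it takes $m$ failures to bring the potentials below one, where $m$ is the least integer with $\mu^m\gamma<1$. On this basis, and with the support of simulations, \cite{BA} concludes that the extinction time $\tau$ has mean of order $N^m$.

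We ask whether another network with the same total weight can live longer, and how many connections are needed to live as long. We answer both questions for fixed parameters with $\mu^m\gamma<1<\mu^{m-1}\gamma$ and for initial potentials equal to one. Write $q$ for the proportion of missing connections.

Our first result concerns plain deletion. Every directed graph whose connections all have weight $w$ satisfies
\begin{equation}\label{intro1}
c\,\min\{N,1/q\}^m\ \le\ \E\tau\ \le\ C\prod_{j=1}^m\min\{N,q^{-j}\}.
\end{equation}
Every order of magnitude in this range occurs, and random graphs attain the upper end (Theorem \ref{T1}). For $q\ge N^{-1/m}$ the best possible lifetime is therefore of order $q^{-m(m+1)/2}$, whatever the size of the system. The exponent $m(m+1)/2$ counts the edges of a half graph. A copy of this graph among the missing connections provides a route to extinction, and a known case of Sidorenko's inequality shows that no network has substantially fewer copies than a random one.

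Our second result allows the weights to be arbitrary nonnegative numbers whose sum is at most that of the original system. The bound $\E\tau\le CN^m$ persists, so the homogeneous network of \cite{BA} is optimal up to a constant. The dependence on $q$, however, is no longer polynomial. Up to constant factors, the largest mean lifetime is
\begin{equation}\label{intro2}
\min\Big\{N^m,\ \exp\Big(\frac{Q^3}{27\lambda^2}+O(Q^2\log Q)\Big)\Big\},
\qquad Q=\log\frac3q,\quad \lambda=\log\frac1\mu
\end{equation}
(Theorem \ref{T2}). Consequently, the largest proportion of connections that can be removed without losing the scale $N^m$ is
\[
\exp\big(-3(m\lambda^2\log N)^{1/3}+O(\log\log N)\big),
\]
compared with order $1/N$ under plain deletion. The network attaining \eqref{intro2} has a small group of strong senders and a small group of strong receivers, and all its missing connections go from the first group to the second.

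Several ideas behind these questions have appeared elsewhere. Compensating for deleted synapses by modifying the others has been studied for associative memories \cite{HLR,CMR}. Khasin and Dykman \cite{KD} showed that small perturbations can change extinction exponents abruptly in population models, and \cite{IM} searches for the graphs that maximize the consensus time of voter models. The graph inequality we use is a case of Sidorenko's conjecture \cite{Sid} covered by the theorem of Conlon, Fox and Sudakov \cite{CFS}, and we reproduce the proof of Li and Szegedy \cite{LS}. We know of no earlier result on the system of \cite{BA} away from the homogeneous complete graph.

Section \ref{model} defines the model. Sections \ref{mean} and \ref{nonfiring} give the upper bounds, and Section \ref{firing} gives the lower bounds and the constructions. The theorems are assembled in Section \ref{ext}.

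\section{The Model}\label{model}

Fix $0<\mu<1$ and $w>0$, and put $\gamma=w/(1-\mu)$ and $\lambda=\log(1/\mu)$. We assume throughout that, for some integer $m\ge1$,
\begin{equation}\label{H}
\mu^m\gamma<1<\mu^{m-1}\gamma .
\end{equation}
This is the supercritical region $\gamma>1$ with the curves $\mu^k\gamma=1$ removed. The letters $c,C$ denote positive constants that depend only on $(\mu,w)$ and may change from line to line. The same applies to the constants in $O(\cdot)$.

A \emph{network} on $N\ge2$ components is a nonnegative matrix $W=(w_{vi})$ with zero diagonal. Here $w_{vi}$ is the potential that $i$ gains when $v$ fires. A \emph{connection} is an ordered pair $(v,i)$ with $v\ne i$, and it is \emph{missing} if $w_{vi}=0$. Let $D(v,i)$ be the indicator that $(v,i)$ is missing, with $D(i,i)=0$. We write $M$ for the number of missing connections and
\[
q=\frac{M}{N(N-1)} .
\]
The mean of $D$ over all $N^2$ pairs lies in $[q/2,q]$. We use three classes of networks, each contained in the next:
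\begin{itemize}
\item $W$ is \emph{pruned} if all its weights belong to $\{0,w\}$;
\item $W$ is \emph{capped} if all its weights are at most $w$;
\item $W$ is \emph{admissible} if $\sum_{v,i}w_{vi}\le wN(N-1)$.
\end{itemize}

Let $I_1,I_2,\dots$ be uniform on $\{1,\dots,N\}$ and let $\xi_1,\xi_2,\dots$ be uniform on $(0,1)$, all independent. Start from ${\bf U}_0=(1,\dots,1)$. At step $n$ the component $I_n$ is selected, and we set
\[
Y_n={\bf 1}\{\xi_n\le U_{n-1}(I_n)\},\qquad
U_n(i)=\begin{cases}0&\text{if } i=I_n,\ Y_n=1,\\ \mu U_{n-1}(i)+Y_n\,w_{I_ni}&\text{otherwise.}\end{cases}
\]
Step $n$ is a \emph{spike} if $Y_n=1$ and a \emph{failure} otherwise. The pruned network with $M=0$ gives the chain of \cite{BA}. The extinction time is
\[
\tau=\sup\{n\ge1: Y_n=1\}.
\]
Since $Y_1=1$, we have $\tau\ge1$, and at every time $n\ge1$ the component that fired last has potential zero. The symbols $\P$ and $\E$, when applied to the chain, refer to a fixed network. A subscript $u$ indicates that the chain starts from $u$.

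For integers $h\ge0$ define the time scales
\[
T_h=\prod_{j=1}^m\min\Big\{\frac N{h+1},\,q^{-j}\Big\},\qquad T_+=T_0,\qquad T_-=\min\{N,1/q\}^m ,
\]
with the conventions $1/0=\infty$ and $0^0=1$. Because $q^j$ is nonincreasing in $j$,
\begin{equation}\label{Th}
\frac1{T_h}=\max_{0\le k\le m}\Big(\frac{h+1}N\Big)^{m-k}q^{k(k+1)/2}.
\end{equation}
When $q>0$ we also put
\[
Q=\log(3/q),\qquad \Psi=\frac{Q^3}{27\lambda^2}.
\]
The factor $3$ inside the logarithm only serves to keep $\log Q$ bounded away from zero.

\section{Mean potential evolution}\label{mean}

Write $\ol u=N^{-1}\sum_iu(i)$ for the mean potential and $a_v=N^{-1}\sum_iw_{vi}$ for the mean output of $v$. In an admissible network,
\begin{equation}\label{drift}
\ol U_n\le\mu\ol U_{n-1}+Y_n\,a_{I_n},\qquad \E\, a_{I_n}\le w .
\end{equation}
By \eqref{H} we can fix $\gamma'>\gamma$ such that
\[
\theta:=\mu^m\gamma'<1 .
\]
Let $\mathcal S$ be the set of configurations $u$ with $\ol u\le\gamma'$ that the chain can occupy at some time $n\ge1$.

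The next lemma reduces an upper bound on $\E\tau$ to finding one way of lowering the mean potential to $\theta$. Some care is needed because $\tau$ is not a stopping time and individual weights may be very large.

\begin{lemma}\label{attempt}
Let $W$ be admissible. Suppose that an integer $\ell\ge1$ and a number $\rho>0$ satisfy
\[
\P_u(\ol U_n\le\theta\text{ for some }0\le n\le\ell)\ge\rho\qquad\text{for all }u\in\mathcal S .
\]
Then $\E\tau\le C\ell/\rho$.
\end{lemma}

\begin{proof}
Put $\kappa=(\mu+w/\gamma')^{1/2}<1$. If $\ol u>\gamma'$, then \eqref{drift} and Jensen's inequality give $\E_u\ol U_1^{1/2}\le\kappa\,\ol u^{1/2}$. Let $H=\inf\{n\ge0:\ol U_n\le\gamma'\}$. Since $\gamma'>1$, we have
$\P_u(H>n)\le\E_u[\ol U_n^{1/2};H>n]\le\kappa^n\ol u^{1/2}$. Hence, for every $u$,
\begin{equation}\label{return}
\E_uH\le C\,\ol u^{1/2}.
\end{equation}

We divide the trajectory into attempts. An attempt starts in $\mathcal S$ and has up to three stages.
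\begin{enumerate}
\item Run the chain until the mean potential is at most $\theta$, but for no more than $\ell$ steps.
\item If that level was reached, wait for the next spike. If it never comes, the attempt is successful and the procedure ends.
\item If the attempt is not successful, wait until the mean potential is at most $\gamma'$, and start a new attempt.
\end{enumerate}

Condition on the past at the start of stage 2, count time from there, and let $G$ be the time of the next spike. The probability of a spike is at most the current mean potential, so
\[
\P(G=k)\le\theta\mu^{k-1},\qquad \P(G=\infty)\ge\pi:=\prod_{k\ge0}(1-\theta\mu^k)>0 .
\]
In particular $\E[G;G<\infty]\le C$. Moreover, by \eqref{drift} and the Cauchy--Schwarz inequality,
\[
\E\big[\ol U_G^{1/2};G<\infty\big]\le\sum_{k\ge1}\E\big[(\theta+a_{I_k})^{1/2};G=k\big]
\le\sum_{k\ge1}\big((\theta+w)\theta\mu^{k-1}\big)^{1/2}\le C .
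\]
If stage 2 is skipped, stage 3 starts after $\ell$ steps, and \eqref{drift} gives $\E_u\ol U_\ell\le\gamma'$ for $u\in\mathcal S$. By \eqref{return}, the expected time that an attempt spends in stage 3 is therefore at most $C$.

Define the duration of an attempt as its number of steps, omitting stage 2 when that stage is infinite. Given the past, each attempt has expected duration at most $C\ell$ and succeeds with probability at least $\rho\pi$. The first attempt starts at the first time $n\ge1$ with $\ol U_n\le\gamma'$, which has mean at most $C$ by \eqref{drift} and \eqref{return}. The extinction time is at most this time plus the sum of the durations. Thus
\[
\E\tau\le C+C\ell\sum_{j\ge0}(1-\rho\pi)^j\le C\ell/\rho.\qedhere
\]
\end{proof}

\begin{lemma}\label{Nm}
Every admissible network satisfies $\E\tau\le CN^m$.
\end{lemma}

\begin{proof}
Start from $u\in\mathcal S$. There is always a component with potential zero, so the next $m$ steps all fail with probability at least $N^{-m}$. In that case $\ol U_m\le\mu^m\gamma'=\theta$, and Lemma \ref{attempt} applies.
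\end{proof}

\section{Non-firing blocks}\label{nonfiring}

Missing connections give a second way to produce a block of failures: the selected component may have received nothing from the recent spikes. This section shows that no arrangement of the missing connections can prevent this.

\subsection{Unavoidable patterns}

The following inequality is known \cite{CFS}. For completeness we give the argument of \cite[Theorem 3]{LS} in the non-symmetric form that we need.

\begin{lemma}\label{sid}
Let $V,J$ be nonempty sets of components and let $p$ be the mean of $D$ on $V\times J$. Let $v_1,v_2,\dots$ be independent and uniform in $V$, and put
\[
g_j=\frac1{|J|}\sum_{i\in J}\prod_{a=1}^jD(v_a,i).
\]
Then, for all integers $k_1\ge\dots\ge k_l\ge1$,
\[
\E[g_{k_1}\cdots g_{k_l}]\ge p^{k_1+\dots+k_l}.
\]
\end{lemma}

\begin{proof}
Assume $p>0$. Put $k=k_1$ and $d(i)=|V|^{-1}\sum_{v\in V}D(v,i)$. Let $\E^*$ denote expectation under the law of $(i,v_1,\dots,v_k)$ with density
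\[
p^{-1}d(i)^{1-k}\prod_{a=1}^kD(v_a,i)
\]
with respect to the uniform law on $J\times V^k$. The density is taken to be zero where $d(i)=0$. The marginal density of $(i,v_1,\dots,v_j)$ has the same form with $j$ in place of $k$. Hence $\E^*[p/d(i)]\le1$ and $\E^*[p\,d(i)^{j-1}/g_j]\le1$ for $1\le j\le k$. Jensen's inequality gives first $\E^*\log d(i)\ge\log p$, and then $\E^*\log g_j\ge j\log p$. Finally,
\[
\E[g_{k_1}\cdots g_{k_l}]=\E^*[p\,d(i)^{k-1}g_{k_2}\cdots g_{k_l}],
\]
and one more application of Jensen's inequality proves the claim.
\end{proof}

\subsection{Capped networks}

Call a component \emph{deaf} if all its incoming connections are missing.

\begin{lemma}\label{upcap}
A capped network with at least $h\ge0$ deaf components satisfies $\E\tau\le CT_h$.
\end{lemma}

\begin{proof}
In a capped network no potential ever exceeds $\gamma$. At every time $n\ge1$, each deaf component has potential at most $\mu$, and some component has potential zero. So, starting from $u\in\mathcal S$, every step fails with conditional probability at least
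\[
(1-\mu)\frac{\max\{h,1\}}N\ge c\,\frac{h+1}N .
\]

Fix $0\le k\le m$. Impose nothing on the first $k$ steps, and require that
\begin{itemize}
\item steps $k+1,\dots,m$ are failures;
\item for $b=1,\dots,k$, we have $D(I_s,I_{m+b})=1$ for all $b\le s\le k$, and $\xi_{m+b}>\mu^m\gamma$.
\end{itemize}
We claim, by induction on $b$, that step $m+b$ is then a failure. The component $I_{m+b}$ receives nothing at steps $b,\dots,k$, because those connections are missing. It receives nothing at steps $k+1,\dots,m+b-1$, because these are failures. Together these are $m$ consecutive steps, so its potential is at most $\mu^m\gamma$ when it is selected. This proves the claim. Steps $k+1,\dots,k+m$ therefore all fail, and $\ol U_{k+m}\le\theta$.

Apply Lemma \ref{sid} with $V=J=\{1,\dots,N\}$ and $v_a=I_{k+1-a}$. By successive conditioning, the event just described has probability at least
\[
c\Big(\frac{h+1}N\Big)^{m-k}\E[g_kg_{k-1}\cdots g_1]\ge c\Big(\frac{h+1}N\Big)^{m-k}(q/2)^{k(k+1)/2}.
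\]
Choose $k$ to attain the maximum in \eqref{Th} and use Lemma \ref{attempt} with $\ell=2m$.
\end{proof}

\subsection{Admissible networks}

Large weights can obstruct this route in two ways. A component with a high potential must miss many spikes before it can fail. A component with a large output must be followed by many failures before the mean potential is low again. However, both kinds of component are rare, so missing connections that are confined to them must be dense there. The next lemma balances these three effects.

\begin{lemma}\label{upadm}
An admissible network with $q>0$ satisfies
\[
\E\tau\le C\exp(\Psi+CQ^2\log Q).
\]
\end{lemma}

\begin{proof}
Fix $u\in\mathcal S$ and define
\[
k(i)=\min\{k\ge0:\mu^ku(i)\le1\},\qquad l(v)=\min\{l\ge0:\mu^la_v\le1\}.
\]
Both $u(i)$ and $a_v$ have mean at most $\gamma'$. Put $B=\gamma'/\mu$. By Markov's inequality, for every $n\ge0$ each of the sets $\{i:k(i)\ge n\}$ and $\{v:l(v)\ge n\}$ has at most $B\mu^nN$ elements.

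Let $n_0$ be the least integer with $B\mu^{n_0}\le q/8$, so that $1\le n_0\le CQ$. At most $qN^2/4$ pairs $(v,i)$ have $l(v)\ge n_0$ or $k(i)\ge n_0$, whereas $M\ge qN^2/2$. Hence there are $k,l<n_0$ for which the sets
\[
V=\{v:l(v)=l\},\qquad J=\{i:k(i)=k\}
\]
have at least $qN^2/(4n_0^2)$ missing connections from $V$ to $J$. Write $\alpha=|V|/N$ and $\beta=|J|/N$, and let $p=e^{-z}$ be the mean of $D$ on $V\times J$. Then
\[
\alpha\beta p\ge\frac q{4n_0^2},\qquad \alpha\le B\mu^l,\qquad\beta\le B\mu^k .
\]
It follows that $k$, $l$, $z$, $\log(1/\alpha)$ and $\log(1/\beta)$ are all at most $CQ$, and that
\[
\lambda k+\lambda l+z\le Q+2\log Q+C .
\]
By the inequality between the arithmetic and geometric means,
\begin{equation}\label{amgm}
klz\le\frac{(Q+2\log Q+C)^3}{27\lambda^2}\le\Psi+CQ^2\log Q .
\end{equation}

Fix an integer $l_0\ge1$, depending only on $(\mu,w)$, with $\mu^{l_0}(\gamma'+(1-\mu)^{-1})\le\theta$. Require that
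\begin{itemize}
\item the first $k+1$ selected components lie in $V$, and the next $l+l_0$ lie in $J$;
\item every connection from one of the former to one of the latter is missing;
\item $\xi_n>\mu$ at each of the last $l+l_0$ steps.
\end{itemize}
By Lemma \ref{sid} and \eqref{amgm}, this event has probability at least
\[
\alpha^{k+1}\big((1-\mu)\beta\big)^{l+l_0}p^{(k+1)(l+l_0)}\ge e^{-klz-CQ^2}\ge e^{-\Psi-CQ^2\log Q}.
\]
On this event the last $l+l_0$ steps all fail. Indeed, by induction, a component $i$ selected at one of these steps has received nothing since time $0$, so its potential is at most $\mu^{k+1}u(i)\le\mu$. By \eqref{drift}, $\ol U_{k+1}\le\gamma'+\mu^{-l}/(1-\mu)$, and the $l+l_0$ failures reduce the mean potential to at most $\theta$. Lemma \ref{attempt}, with $\ell\le CQ$, completes the proof.
\end{proof}

\section{Firing blocks}\label{firing}

To bound $\E\tau$ from below, we show that extinction forces an unlikely word to appear in the sequence $(I_n)$. We then use the implication
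\begin{equation}\label{tail}
\P(\tau\le n)\le\tfrac12+n\rho\ \text{ for all }n\ge1\quad\Longrightarrow\quad\E\tau\ge\frac1{16\rho},
\end{equation}
which follows by summing $\P(\tau>n)\ge1/4$ over $0\le n\le1/(4\rho)$. Intervals of time are understood as sets of integers. A position $t$ in a word $(x_1,x_2,\dots)$ is a \emph{repeat} if $x_t=x_s$ for some $s<t$.

By \eqref{H} we can fix $0<w_0<w$ and an integer $L\ge m$, depending only on $(\mu,w)$, such that
\begin{equation}\label{L}
w_0\sum_{a=m-1}^{L-1}\mu^a\ge1 .
\end{equation}
In particular $\mu+w_0>1$.

\begin{lemma}\label{safe}
The following hold in any network.
\begin{itemize}
\item[(a)] Suppose that $t>L$ is a failure and that $I_t\notin\{I_{t-L},\dots,I_{t-1}\}$. Then $Y_s\,w_{I_sI_t}<w_0$ for at least $m$ times $s\in[t-L,t)$.
\item[(b)] Suppose that $I_1,\dots,I_n$ are distinct and that $w_{I_sI_t}\ge w_0$ for all $s<t\le n$. Then the first $n$ steps are spikes.
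\end{itemize}
\end{lemma}

\begin{proof}
In (a), the component $I_t$ is not reset during $[t-L,t)$, so
\[
U_{t-1}(I_t)\ge\sum_{s=t-L}^{t-1}\mu^{t-1-s}\,Y_s\,w_{I_sI_t}.
\]
If there were at most $m-1$ times as described, this sum would be at least one by \eqref{L}, and $t$ would be a spike. For (b), induction and $\mu+w_0>1$ show that each $I_t$ keeps a potential of at least one until it is selected.
\end{proof}

\subsection{Pruned networks}

For an integer $0\le h\le qN$, define a random pruned network $W_h$ with $M$ missing connections as follows. Make the components $1,\dots,h$ deaf, and choose the other $M-h(N-1)$ missing connections uniformly among the remaining $(N-h)(N-1)$. The proportion chosen is at most $q$. Hence any $\nu$ given distinct connections into $\{h+1,\dots,N\}$ are all missing with probability at most $q^\nu$. The network $W_0$ is uniform among the pruned networks with $M$ missing connections.

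\begin{lemma}\label{lowpr}
\begin{itemize}
\item[(a)] Every pruned network satisfies $\E\tau\ge cT_-$.
\item[(b)] For every $\delta>0$, with probability at least $1-C\delta$ the network $W_h$ satisfies $\E\tau\ge\delta T_h$.
\end{itemize}
\end{lemma}

\begin{proof}
If $L^2(q+1/N)>1/2$, then $T_-$ and $T_h$ are at most $C$, and both claims follow from $\tau\ge1$. Assume the opposite. By Lemma \ref{safe}(b), the first $L$ steps are then spikes with probability at least $1/2$.

Call a word $x$ of length $n_1=mL+1$ \emph{bad} if there are positions $t_1<\dots<t_m$ such that, for each $b$, at least one of the following holds:
\begin{itemize}
\item[(i)] $t_b$ is a repeat;
\item[(ii)] there is a set $S_b\subset[1,t_b)\setminus\{t_1,\dots,t_m\}$ of size $m-b+1$ with $D(x_s,x_{t_b})=1$ for all $s\in S_b$.
\end{itemize}
A \emph{pattern} is a choice of the positions $t_b$, of one alternative for each $b$, and of the sets $S_b$. There are at most $C$ patterns. Let $\rho(W)$ be the probability that a uniform word is bad.

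Suppose that the first $L$ steps are spikes and that $\tau\le n$. Let $t_1$ be the last failure that is immediately preceded by $L$ spikes. It exists because the first failure has this property, and $t_1\le n+1$. Let $t_1<\dots<t_m$ be the successive failures from $t_1$ on. By the choice of $t_1$, consecutive ones are at most $L$ apart, and $[t_b-L,t_b)$ contains at most $b-1$ failures. By Lemma \ref{safe}(a), either $I_{t_b}$ was selected during this interval, or the interval contains $m-b+1$ spikes whose connections to $I_{t_b}$ are missing. So the word of length $n_1$ that starts at time $t_1-L\in[1,n]$ is bad. A union bound and \eqref{tail} give
\begin{equation}\label{rhoW}
\E\tau\ge\frac1{16\rho(W)} .
\end{equation}

To prove (a), fix a pattern. Going through the indices $b$ of type (ii) in decreasing order, choose distinct positions $s_b\in S_b$. This is possible because $|S_b|=m-b+1$. The pairs $\{s_b,t_b\}$ are disjoint from each other and from the positions of type (i). Reveal first all letters except those at the positions of type (i). The events $D(x_{s_b},x_{t_b})=1$ are independent, and each has probability at most $q$. Then reveal the remaining letters from left to right. Each is a repeat with conditional probability at most $n_1/N$. Thus $\rho(W)\le C\max\{q,1/N\}^m$, and (a) follows from \eqref{rhoW}.

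To prove (b), call a position \emph{special} if it is a repeat or if its letter is at most $h$. Given the earlier letters, a position is special with probability at most $n_1(h+1)/N$. So for $r\le m$ a uniform word has at least $r$ special positions with probability at most $C((h+1)/N)^r$.

Fix a word with exactly $r<m$ special positions, and a pattern whose positions of type (i) are repeats of this word. Suppose that $r_1$ of the $t_b$ are special, and put $r_2=r-r_1$. Each of the other $m-r_1$ positions $t_b$ is of type (ii), and its set $S_b$ contains at most $r_2$ special positions. These sets have distinct positive sizes. Non-special positions carry distinct letters, all larger than $h$. The pattern therefore requires at least
\[
\sum_{j=1}^{m-r_1}\max\{j-r_2,0\}=\frac{(m-r)(m-r+1)}2
\]
specified distinct connections into $\{h+1,\dots,N\}$ to be missing. Words with at least $m$ special positions contribute at most $C((h+1)/N)^m$. By \eqref{Th}, the average of $\rho(W_h)$ over the random network is at most
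\[
C\sum_{r=0}^m\Big(\frac{h+1}N\Big)^rq^{(m-r)(m-r+1)/2}\le\frac C{T_h}.
\]
Markov's inequality and \eqref{rhoW} give (b).
\end{proof}

\subsection{A compensated network}

The first inequality in \eqref{amgm} is nearly an equality when $\alpha$, $\beta$ and $p$ are all close to $q^{1/3}$ and the corresponding weights are as large as admissibility allows. This suggests the following construction.

Assume $0<q\le q_0$, where $q_0$ is a sufficiently small constant depending on $(\mu,w)$. Put
\[
p=q^{1/3},\qquad \eta=\min\{1,(w-w_0)/16\}.
\]
Since $q\ge N^{-2}$, we have $pN\ge1$. Take disjoint sets $V$ (the strong senders) and $J$ (the strong receivers), each of size $\lceil pN\rceil\le2pN$. For $v\ne i$, assign $w_{vi}$ according to the table
\[
\begin{array}{c|cc}
 & i\notin J & i\in J\\ \hline
v\notin V & w_0 & \eta/p\\
v\in V & \eta/p & \eta/p^2
\end{array}
\]
Then choose $M$ of the pairs in $V\times J$ uniformly at random and set their weights to zero. We have $M\le p|V||J|$, so this is possible, and any $\nu$ given distinct connections are all missing with probability at most $p^\nu$. The total weight is at most
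\[
w_0N(N-1)+8\eta N^2\le(w_0+16\eta)N(N-1)\le wN(N-1).
\]
The network is thus admissible and has exactly $M$ missing connections.

\begin{lemma}\label{lowadm}
Some realization of this network satisfies
\[
\E\tau\ge c\min\{N^m,\exp(\Psi-CQ^2\log Q)\}.
\]
\end{lemma}

\begin{proof}
Put
\[
K=\Big\lfloor\frac{\log(\eta/p)}\lambda\Big\rfloor=\frac Q{3\lambda}+O(1),\qquad n_2=2K^2,\qquad\nu=(K-2L)^2 .
\]
For small $q_0$ we have $K>2L$ and $\eta/p\ge w_0$. The definition of $K$ and $\eta\le1$ give
\begin{equation}\label{protect}
\mu^K\eta/p\ge1,\qquad\mu^{2K}\eta/p^2\ge1 .
\end{equation}

\emph{Step 1: four unlikely kinds of word.} In this proof, call a word of length $n_2$ \emph{bad} if at least one of the following holds:
\begin{itemize}
\item[(B1)] the word formed by its last $2L$ letters has at least $m$ repeats;
\item[(B2)] it has at least $m$ repeats, and one of its letters is in $V$;
\item[(B3)] at least $\nu$ of its positions carry letters in $V\cup J$;
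\item[(B4)] at least $\nu$ distinct connections between its letters are missing.
\end{itemize}
For a uniform word, (B1) has probability at most $CN^{-m}$. In (B2), the first position with a letter in $V$ is not a repeat. Choosing this position and $m$ repeat positions bounds the probability by $2pn_2(n_2^2/N)^m$. This is at most $CN^{-m}$, because $K\le C\log(1/p)$. The probability of (B3) is at most $(4pn_2)^\nu$. The probability of (B4), averaged over the network, is at most $(pn_2^2)^\nu$, and we fix a realization for which this bound holds. Now
\[
\nu\log\frac1{4pn_2^2}=\Big(\frac Q{3\lambda}+O(1)\Big)^2\Big(\frac Q3+O(\log Q)\Big)=\Psi+O(Q^2\log Q).
\]
So the probability $\rho$ that a uniform word is bad satisfies
\begin{equation}\label{rho2}
\rho\le CN^{-m}+2\exp(-\Psi+CQ^2\log Q).
\end{equation}

\emph{Step 2: reduction to one window.} Let $\mathcal A$ be the event that $I_1,\dots,I_{n_2}$ are distinct and lie outside $V$. Its complement has probability at most $n_2^2/N+2pn_2\le3pn_2^2$, which is at most $1/2$ for small $q_0$. We work on $\mathcal A\cap\{\tau\le n\}$. By Lemma \ref{safe}(b), every failure occurs after time $n_2$.

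A \emph{$V$-spike} is a spike of a component of $V$. Let $\sigma\ge K$ be the first time such that
\begin{equation}\label{sigma}
\begin{gathered}
(\sigma-L,\sigma]\text{ contains at least $m$ failures, and}\\
(\sigma-K,\sigma]\text{ contains no $V$-spike.}
\end{gathered}
\end{equation}
Then $n_2<\sigma\le\tau+K\le n+K$, which leaves at most $n$ possible values of $\sigma$. We will show that the word
\[
x=(I_t:\ \sigma-n_2<t\le\sigma)
\]
is bad. This gives $\P(\tau\le n)\le1/2+n\rho$, and the lemma then follows from \eqref{tail} and \eqref{rho2}.

\emph{Step 3: the possible failures.} Call a failure $t$ \emph{fresh} if $I_t$ was not selected during $[t-2K,t)$. Every fresh failure $t\le\sigma$ has the following properties:
\begin{itemize}
\item[(F1)] $I_t\in J$;
\item[(F2)] every spike in $[t-K,t)$ is a $V$-spike;
\item[(F3)] $D(I_s,I_t)=1$ for every $V$-spike $s\in[t-2K,t)$.
\end{itemize}
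To see (F1), suppose that $I_t\notin J$. By \eqref{protect}, a single $V$-spike in $[t-K,t)$ would give $U_{t-1}(I_t)\ge1$, so there is none. All connections into $I_t$ have weight at least $w_0$, so Lemma \ref{safe}(a) gives at least $m$ failures in $[t-L,t)$. Then $t-1$ satisfies \eqref{sigma}, contrary to the minimality of $\sigma$. Given (F1), a violation of (F2) or (F3) would again give $U_{t-1}(I_t)\ge1$ by \eqref{protect}.

\emph{Step 4: the word $x$ is bad.} Suppose first that $x$ has no letter in $V$, and let $t\in(\sigma-L,\sigma]$ be a failure. There is no $V$-spike in $[t-K,t)$. By the minimality of $\sigma$, there are therefore fewer than $m$ failures in $[t-L,t)$. All connections out of components outside $V$ have weight at least $w_0$, so Lemma \ref{safe}(a) shows that $I_t$ was selected during $[t-L,t)$. There are at least $m$ such failures $t$, and (B1) holds.

Suppose now that $x$ has a letter in $V$. If (B2) holds we are done, so assume that $x$ has fewer than $m$ repeats. Consider the interval
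\[
\Lambda=(\sigma-L-K^2,\sigma].
\]
Since $L+K^2+2K\le n_2$, a failure in $\Lambda$ that is not fresh is a repeat of $x$. In particular, one of the failures in $(\sigma-L,\sigma]$ is fresh. Call it $t$. By (F2) and \eqref{sigma}, the interval $(\sigma-K,t]$ contains no spike at all. It thus consists of more than $K-L$ failures.

Let $s_0$ be the last spike before $t$ that is not a $V$-spike. It exists on $\mathcal A$, and $s_0\le\sigma-K$. Every step in $(s_0,t]$ is a $V$-spike or a failure. If $t-s_0\ge K^2$, then by (F1) all but at most $m$ of the $K^2$ steps in $(t-K^2,t]\subset\Lambda$ select a component of $V\cup J$. Since $K^2-m\ge\nu$, (B3) holds.

There remains the case $t-s_0<K^2$, in which $(s_0,t]\subset\Lambda$. The first $K-L$ failures after $s_0$ all lie in $(s_0,t]$, and at least $K-L-m$ of them are not repeats of $x$. Let $f$ be one of these. It is fresh, so (F2) gives $f>s_0+K$. We claim that
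\[
[f-2K,f)\cap(s_0,t]\ \text{ contains at least $K-m$ $V$-spikes.}
\]
If $f-2K>s_0$, this set has $2K$ elements and contains fewer than $K$ failures, which proves the claim. Otherwise it contains $(s_0,s_0+K]$. By (F2) that interval contains no fresh failure, hence fewer than $m$ failures, and the claim follows again.

At least $K-2m$ of these $V$-spikes are not repeats of $x$, so they belong to distinct components. By (F3), the connections from these components to $I_f$ are all missing. Different choices of $f$ give different components $I_f$, since no such $f$ is a repeat. We have therefore found at least
\[
(K-L-m)(K-2m)\ge(K-2L)^2=\nu
\]
distinct missing connections between letters of $x$, and (B4) holds.
\end{proof}

\section{Extinction Time}\label{ext}

We now combine the bounds. Recall that the chain starts from $(1,\dots,1)$, and that the constants do not depend on $N$, $M$ or the network. The first theorem describes all the scales that deletion can produce.

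\begin{theorem}\label{T1}
Assume \eqref{H}. Let $N\ge2$ and $0\le M\le N(N-1)$, and consider networks with exactly $M=qN(N-1)$ missing connections. Let
\[
T_-=\min\{N,1/q\}^m,\qquad T_+=\prod_{j=1}^m\min\{N,q^{-j}\}.
\]
\begin{itemize}
\item[(a)] Every pruned network satisfies $cT_-\le\E\tau\le CT_+$. The upper bound holds for every capped network.
\item[(b)] For every $\delta>0$, a uniformly chosen pruned network satisfies $\E\tau\ge\delta T_+$ with probability at least $1-C\delta$.
\item[(c)] For every $T\in[T_-,T_+]$, some pruned network satisfies $cT\le\E\tau\le CT$.
\end{itemize}
\end{theorem}

\begin{proof}
Items (a) and (b) are Lemmas \ref{upcap} and \ref{lowpr} with $h=0$. For (c), observe that $T_0=T_+$, that $2^{-m}T_h\le T_{h+1}\le T_h$, and that $T_{\lfloor qN\rfloor}\le T_-$. So there is an integer $h\le qN$ with $2^{-m}T\le T_h\le T$. By Lemma \ref{lowpr}(b), with $\delta$ a small constant, some realization of $W_h$ satisfies $\E\tau\ge cT_h$. By Lemma \ref{upcap}, it also satisfies $\E\tau\le CT_h$.
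\end{proof}

The second theorem gives the longest lifetime when the weight may be redistributed.

\begin{theorem}\label{T2}
Assume \eqref{H}. Every admissible network satisfies $\E\tau\le CN^m$. For $1\le M\le N(N-1)$, let $T^*$ be the supremum of $\E\tau$ over the admissible networks with exactly $M=qN(N-1)$ missing connections. Then, with $Q=\log(3/q)$ and $\Psi=Q^3/(27\lambda^2)$,
\[
c\min\big\{N^m,\,e^{\Psi-CQ^2\log Q}\big\}\le T^*\le C\min\big\{N^m,\,e^{\Psi+CQ^2\log Q}\big\}.
\]
\end{theorem}

\begin{proof}
The upper bounds are Lemmas \ref{Nm} and \ref{upadm}. For $q\le q_0$ the lower bound is Lemma \ref{lowadm}. For $q>q_0$ the quantity $\Psi$ is bounded, and the lower bound follows from $\tau\ge1$.
\end{proof}

The two theorems locate the point at which the scale $N^m$ is lost.

\begin{corollary}
Assume \eqref{H}, and let $N\to\infty$ with $M=M(N)\ge1$.
\begin{itemize}
\item[(a)] A sequence of pruned networks has $\E\tau$ of order $N^m$ if and only if $M/N$ is bounded.
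\item[(b)] Put $Q_N=3(m\lambda^2\log N)^{1/3}$. There is a constant $A=A(\mu,w)$ such that
\begin{align*}
\log(1/q)\ge Q_N+A\log\log N&\quad\Longrightarrow\quad T^*\ge cN^m\text{ for large }N,\\
\log(1/q)\le Q_N-A\log\log N&\quad\Longrightarrow\quad T^*=o(N^m).
\end{align*}
\item[(c)] If $q$ is bounded away from zero, then $T^*$ is bounded.
\end{itemize}
\end{corollary}

\begin{proof}
If $qN$ is bounded, then $T_-$ has order $N^m$. In general $T_+\le N^m/(qN)$. So (a) follows from Theorem \ref{T1}(a). Item (c) is immediate from Theorem \ref{T2}.

For (b), let $f_\pm(Q)=Q^3/(27\lambda^2)\pm CQ^2\log Q$, with $C$ as in Theorem \ref{T2}. The function $f_+$ is increasing for $Q>1$, and $f_-$ is increasing for large $Q$. Since $Q_N^3/(27\lambda^2)=m\log N$,
\[
f_\pm(Q_N\mp A\log\log N+\log3)=m\log N\mp\Big(\frac A{9\lambda^2}-\frac C3+o(1)\Big)Q_N^2\log\log N .
\]
Any $A>3C\lambda^2$ gives both implications.
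\end{proof}

\begin{remark}
As an example, take $w=0.8$ and $\mu=0.7$, so that $m=3$, and let $q=N^{-a+o(1)}$. The limit of $\log\E\tau/\log N$ is then as follows.
\[
\begin{array}{l|ccc}
 & 0<a\le\frac13 & \frac13\le a\le\frac12 & \frac12\le a\le1\\[2pt] \hline
\text{worst pruned network} & 3a & 3a & 3a\\
\text{best, or random, pruned network} & 6a & 1+3a & 2+a\\
\text{best admissible network} & 3 & 3 & 3
\end{array}
\]
For the random network the limit is in probability. In general, the exponent of the best pruned network is $\sum_{j=1}^m\min\{1,ja\}$, which changes slope at $a=1/m,\dots,1/2,1$. On the complete graph the exponent is an integer, whereas pruning produces every real exponent in $[0,m]$ without changing the leakage or the gain.
\end{remark}

\begin{remark}
The strict inequality $\mu^{m-1}\gamma>1$ enters through \eqref{L}. It provides the finite memory $L$, and also the spare weight $w-w_0$ that pays for the strong connections. We make no claim on the curves $\mu^k\gamma=1$, or for parameters $(\mu,w)$ that vary with $N$.
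\end{remark}

\begin{thebibliography}{99}

\bibitem{Andre} M. Andr\'e. A result of metastability for an infinite system of spiking neurons. \emph{J. Stat. Phys.} 177, 2019.

\bibitem{AP} M. Andr\'e and L. Planche. The effect of graph connectivity on metastability in a stochastic system of spiking neurons. \emph{Stochastic Process. Appl.} 131, 2021.

\bibitem{BA} L. Brochini and M. Abadi. Metastability and multiscale extinction time on a finite system of interacting stochastic chains. arXiv:1812.09409, 2018.

\bibitem{CMR} G. Chechik, I. Meilijson and E. Ruppin. Neuronal regulation implements efficient synaptic pruning. \emph{Advances in Neural Information Processing Systems} 11, 97--103, 1998.

\bibitem{CFS} D. Conlon, J. Fox and B. Sudakov. An approximate version of Sidorenko's conjecture. \emph{Geom. Funct. Anal.} 20, 1354--1366, 2010.

\bibitem{GL} A. Galves and E. L\"ocherbach. Infinite systems of interacting chains with memory of variable length: a stochastic model for biological neural nets. \emph{J. Stat. Phys.} 151, 2013.

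\bibitem{HLR} D. Horn, N. Levy and E. Ruppin. Neuronal-based synaptic compensation: a computational study in Alzheimer's disease. \emph{Neural Computation} 8, 1996.

\bibitem{IM} Y. Iwamasa and N. Masuda. Networks maximizing the consensus time of voter models. arXiv:1404.6360, 2014.

\bibitem{KD} M. Khasin and M. I. Dykman. Extinction rate fragility in population dynamics. arXiv:0904.1737, 2009.

\bibitem{Laxa} K. de S. Laxa. Metastability in a stochastic system of spiking neurons with leakage. arXiv:2205.05191, 2022.

\bibitem{LS} J. L. X. Li and B. Szegedy. On the logarithmic calculus and Sidorenko's conjecture. arXiv:1107.1153, 2011.

\bibitem{LM} E. L\"ocherbach and P. Monmarch\'e. Metastability for systems of interacting neurons. arXiv:2004.13353, 2020.

\bibitem{MMVY} T. Mountford, J.-C. Mourrat, D. Valesin and Q. Yao. Exponential extinction time of the contact process on finite graphs. \emph{Stochastic Process. Appl.} 126, 2016.

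\bibitem{SV} B. Schapira and D. Valesin. Extinction time for the contact process on general graphs. \emph{Probab. Theory Related Fields} 169, 2017.

\bibitem{Sid} A. F. Sidorenko. A correlation inequality for bipartite graphs. \emph{Graphs Combin.} 9, 201--204, 1993.

\end{thebibliography}

\end{document}
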